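# The Additive Two in Distributionally Fair Clustering Is Unavoidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Bera, Das and Liu introduced a form of $\ell_p$ clustering in which each point receives a distribution over $k$ centers, and similar points must receive distributions that are close in $f$-divergence. Their algorithm reassigns points to the centers of a $\rho$-approximate unconstrained clustering, and its ratio is at most $\rho+2$. We show that, unless P = NP, this guarantee is asymptotically optimal in $p$ among all polynomial-time algorithms, for every $\rho\in(1,2]$. In particular, the problem is NP-hard to approximate within $4-O(1/p)$. With specified candidate centers the hardness is $5-O(1/p)$, which matches the known upper bound.

We also give explicit bounds for every $p$ under total variation distance. Even when a nearly optimal unconstrained clustering is provided, it is NP-hard to beat $2+1/e$ for fair $k$-median or $4+5/e$ for fair $k$-means. Both numbers exceed the ratios achievable without fairness.

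## 1 Introduction

Individual fairness, as formulated by Dwork et al. [9], asks that similar people face similar distributions over outcomes. Anderson et al. [1] brought this requirement to clustering and gave a two-step algorithm. It takes the centers of a $\rho$-approximation to the *vanilla* (unconstrained) problem, and then finds the cheapest fair assignment to them by convex programming. They proved the ratio $3^{1-1/p}(\rho+2)$. Minkowski's inequality, used as in [3, 4], reduces this to $\rho+2$.

**The question: is the additive two necessary?** The first step ignores fairness, so one might hope to gain by choosing the centers with the constraints in view. A bad example for the two-step algorithm would not exclude this. Nor would the only hardness result in [1], which is inherited from vanilla $k$-center.

We prove lower bounds against every polynomial-time algorithm, even one that is handed a good vanilla solution. We treat the *standard* variant of [1], where any point may be a center, and the *supplier* variant, where the candidate centers are specified.

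### 1.1 Our Contribution

- **Optimality of $\rho+2$.** Given a $\rho$-approximate vanilla solution, it is NP-hard to achieve the ratio $\rho+2-O(1/p)$ (Theorem 7). This holds for $\rho\in(1,2]$ in the standard variant and for $\rho\in(1,3]$ in the supplier variant. It covers every $f$ of polynomial growth, and allows any constant multiple of $k$ centers.

- **Tight thresholds for large $p$.** The approximation threshold of the supplier variant is $5-\Theta(1/p)$, while its vanilla threshold tends to $3$. For the standard variant with a constant fraction of extra centers, the threshold tends to $4$ (Corollary 8).

- **Explicit bounds for every $p$.** For total variation, it is NP-hard to beat $(2^p+(3^p-2^p)/e)^{1/p}$ in the standard variant, or $3$ in the supplier variant, even when $\rho$ is arbitrarily close to $1$ (Theorem 12). The first bound is $2+1/e\approx2.368$ for $k$-median. For $k$-means with squared costs it is $4+5/e\approx5.839$.

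### 1.2 Related Work

Bera et al. [3] proved the ratio $\rho+2$ for group fairness, and Brubach et al. [4] proved it for stochastic pairwise constraints. Both allow a bounded violation of the constraints.

To our knowledge, the only published inapproximability bounds for the problem of [1] are inherited from vanilla clustering. The largest is $(1+(3^p-1)/e)^{1/p}$, in the supplier variant [12]. Inherited bounds cannot exceed $3$, because Byrka et al. [5] approximate the $p$-th power of the vanilla objective within $(3^p+1)/2+\varepsilon$. For $k$-means this is $5+\varepsilon$. Vanilla $k$-median admits the ratio $2+\varepsilon$ [7], and $1+2/e+\varepsilon$ by a recent preprint [14].

The closest lower bound is due to Cheng et al. [6]. By a reduction from Label Cover, they show that $3$ is the threshold, in squared cost, for fractional group-fair Euclidean $k$-means in fixed dimension. Their constraints are linear inequalities on each cluster, whereas a divergence bound compares just two points. Thejaswi [16] proves factor-$3$ hardness for $k$-center with quotas on the centers, which is a different notion of fairness.

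We borrow several standard tools. Lemma 9 is an easy version of the long-code reductions for hypergraph vertex cover [8]. Lemma 14 is modeled on Feige's partition systems [11], and we also use Erdős's graphs of large girth [10]. The new ingredients are the divergence gadgets (Lemmas 10 and 13) and the metric constructions that exploit them.

## 2 Problem Definitions and Preliminaries

**Definition 1 ($f$-divergence).** Let $f:[0,\infty)\to\mathbb R$ be continuous, convex and strictly convex at $1$, with $f(1)=0$. Then $D_f(P\|Q)=\sum_x Q(x)f(P(x)/Q(x))$, with the usual limiting conventions when $Q(x)=0$.

We assume throughout that $f$ grows at most polynomially. This covers total variation ($D_{\rm TV}$), KL, squared Hellinger, Jensen–Shannon and $\chi^2$. We use two standard facts. First, $D_f(P\|Q)=0$ only if $P=Q$. Second, applying one Markov kernel to both arguments cannot increase $D_f$ (*data processing*).

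**Definition 2 (Individually fair $(k,p,f,\mathcal F)$-clustering [1]).** The input is a finite metric space $(V,d)$, an integer $k$ and a function $\mathcal F:V\times V\to\mathbb R_{\ge0}$. A fair solution consists of a set $\mathcal C\subseteq V$ of at most $k$ centers and distributions $\mu_j$ on $\mathcal C$ satisfying
$$D_f(\mu_j\|\mu_{j'})\le\mathcal F(j,j')\qquad\text{for all }j,j'\in V.$$
The objective is to minimize $\mathcal L_p=\big(\sum_j\mathbb E_{c\sim\mu_j}d(j,c)^p\big)^{1/p}$. In the supplier variant, $\mathcal C$ must lie in a given set of candidates.

The exponent $p\ge1$ is a finite constant. Approximation ratios refer to $\mathcal L_p$, and we write $\mathrm{cost}=\mathcal L_p^p$. The fair and vanilla optima of $\mathcal L_p$ are $\mathrm{OPT}_{k,p,f,\mathcal F}\ge \mathrm{OPT}_{k,p}$.

**Definition 3 (Hint).** A *$\rho$-hint* is a vanilla solution with at most $k$ centers and $\mathcal L_p\le\rho\cdot\mathrm{OPT}_{k,p}$.

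**Proposition 4 ([1, 3, 4]).** *Any set of centers whose vanilla objective is at most $\rho\cdot\mathrm{OPT}_{k,p}$ admits a fair assignment with $\mathcal L_p\le(\rho+2)\,\mathrm{OPT}_{k,p,f,\mathcal F}$.*

Our reductions produce *weighted instances*. In these, $d$ is a pseudometric, $\mathcal F$ may be infinite, and the cost of point $j$ is multiplied by an integer $\omega_j\ge0$. Weights and distances are polynomially bounded. The next lemma, proved with Proposition 4 in Appendix A, removes these conveniences.

**Lemma 5.** *Fix $\varepsilon>0$. A weighted instance can be turned into an ordinary one in polynomial time so that, after rescaling the objective, the following holds. Every fair or vanilla solution of either instance yields a solution of the same kind for the other, with no more centers and with $\mathcal L_p$ larger by at most $\varepsilon$.*

A *Label Cover* instance is a biregular bipartite graph $(U,W,E)$ with a map $\pi_{uw}:\Sigma\to\Gamma$ on each edge. A labeling $\sigma$ satisfies the edge $uw$ if $\pi_{uw}(\sigma(u))=\sigma(w)$.

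**Theorem 6 ([2, 11, 15]).** *For every $\delta>0$ there is a polynomial-time map from 3-CNF formulas $\psi$ to Label Cover instances whose degrees and alphabet sizes depend only on $\delta$. If $\psi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\delta$ fraction.*

## 3 Lower Bound for Individually Fair Clustering

This section contains our main result. Put $\lambda=2$ for the standard variant and $\lambda=3$ for the supplier variant.

**Theorem 7.** *For every $f$ and $M\ge1$ there is $\kappa>0$ with the following property. Let $\rho\in(1,\lambda]$ and $\rho^p\ge8$. Unless P = NP, no polynomial-time algorithm, given an instance and a $\rho$-hint, always returns a fair solution with at most $Mk$ centers and*
$$\mathcal L_p\le\kappa^{1/p}(\rho+2)\cdot\mathrm{OPT}_{k,p,f,\mathcal F}.$$

Since $\kappa$ does not depend on $p$, we have $\kappa^{1/p}=1-O(1/p)$. The upper bounds below assume, as in [1], a solver for the fair assignment program. For $D_{\rm TV}$ that program is linear.

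**Corollary 8.**

1. *The supplier variant is NP-hard to approximate within $5-O(1/p)$, and has a randomized $(5-\Omega(1/p))$-approximation.*
2. *Fix $\varepsilon>0$ and allow $(1+\varepsilon)k$ centers. The standard variant is NP-hard to approximate within $4-O(1/p)$, and has a $(4+O(1/p))$-approximation.*

We now prove Theorem 7, deferring the proofs of the lemmas, the claim and the corollary to Appendix B. The reduction uses two covering problems. The first keeps many points at distance about $\rho$ from every center. The second, enforced by fairness, makes some of these points share a center with a partner at distance $2$. Both come from the following lemma.

**Lemma 9.** *For all $\alpha,\gamma\in(0,1)$ there are a constant $\Delta$ and a polynomial-time map from 3-CNF formulas $\psi$ to hypergraphs with nonempty edges, whose edge sizes and degrees are at most $\Delta$. Let $n$ be the number of vertices. If $\psi$ is satisfiable, there is a vertex cover of size at most $\alpha n$. Otherwise every set of at least $\gamma n$ vertices contains at least $n/\Delta$ edges.*

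Fairness enters through a pigeonhole test. It demands that some two of $\ell$ points share a center, without saying which two.

**Lemma 10.** *For every $\ell\ge2$ there are a rational $\theta_\ell>0$ and a number $\eta_\ell>0$ such that the following hold for all distributions $\mu_1,\dots,\mu_\ell$.*

1. *If all $\mu_a$ are point masses and two of them coincide, some distribution $\nu$ has $D_f(\mu_a\|\nu)\le\theta_\ell$ for all $a$.*
2. *If there are disjoint sets $A_1,\dots,A_\ell$ with $\mu_a(A_a)\ge1-\eta_\ell$ for all $a$, no such $\nu$ exists.*

**The graph $Y$.** Choose a rational $r$ with $8^{-1/p}\rho\le\lambda r\le6^{-1/p}\rho$, and let $R=2+\lambda r$. Then
$$1/3\le r\le1,\qquad 8^{-1/p}(\rho+2)\le R\le5.$$

Let $\alpha=1/(48M)$. Apply Lemma 9 to $\psi$ with parameters $(\alpha,1/2)$, obtaining a hypergraph $H_1$ with $n_1$ vertices and constant $\Delta_1$. Graphs of girth at least $5$ can have arbitrarily small independence ratio [10]. Fix such a graph $G$, on $B$ vertices, with independence number at most $B/(26\Delta_1^7)$.

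The graph $Y$ has three kinds of vertices:

- *hubs* $(x,i)\in V(H_1)\times V(G)$;
- *sites* $(e,i)\in E(H_1)\times V(G)$;
- *bridges* $(e,g)\in E(H_1)\times E(G)$.

Join the site $(e,i)$ to the hub $(x,i)$ by an edge of length $r$ when $x\in e$. Join it to the bridge $(e,g)$ by an edge of length $1$ when $i\in g$. Each bridge is thus adjacent to two sites, its *ends*. In the supplier variant, hubs and bridges are candidates and sites are not.

Let $N$ be the number of bridges, and put $\beta=B/(\Delta_1|E(G)|)<1$. Since $|E(H_1)|\le\Delta_1n_1$, we have $\beta N\le n_1B$. A center *serves* a bridge if its distance to each end is less than $R$.

**Claim 11.** *If $\psi$ is unsatisfiable, any set of at most $n_1B/8$ admissible centers in $Y$ leaves at least $\beta N$ bridges unserved.*

**The instance.** Apply Lemma 9 to $\psi$ again, with parameters $(\alpha\beta,\beta/4)$. This gives a hypergraph $H_2$ with $n_2$ vertices and constant $\Delta_2$. Set $k=\lfloor2\alpha n_1n_2B\rfloor+1$. The instance has three parts.

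1. For each vertex $v$ of $H_2$ there is a copy $Y_v$ of $Y$, whose vertices have weight $0$.
2. For each edge $h$ of $H_2$ and each bridge $b$ of $Y$ there is a *test* $(h,b)$. It has $2|h|$ new *terminals* of weight $2k$, one at each end of $b$ in each $Y_v$ with $v\in h$. It also has a new *judge* $z$ of weight $0$, and $\mathcal F(a,z)=\theta_{2|h|}$ for each of its terminals $a$. Let $T\le2\Delta_2n_2N$ be the total number of terminals.
3. There is a star with unit edges, a root of weight $0$, and $2k$ leaves of weight $T$. The judges are located at the root. In the supplier variant, the root is the only candidate besides the hubs and bridges.

All other values of $\mathcal F$ are infinite. Distances are shortest-path distances truncated at $5$, so different components are at distance $5$. The terminals have total weight $\Omega=2kT$, and so do the leaves.

**Proof of Theorem 7.** Compute a maximal family of disjoint edges in $H_1$. If it has more than $\alpha n_1$ members, $\psi$ is unsatisfiable. If $H_1$ or $H_2$ has no edge, $\psi$ is satisfiable. We may assume that neither happens. Then $\alpha n_1\ge1$, and so $Mk\le 3M\alpha n_1n_2B= n_1n_2B/16$.

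*The hint.* Open the root. For every $v$, every $i$ and every $e$ in the maximal family, open the site $(e,i)$ of $Y_v$, or an adjacent hub in the supplier variant. This uses at most $k$ centers and puts every site within $\lambda r$ of one. The vanilla cost is at most $\Omega(1+(\lambda r)^p)$.

Any $k$ centers miss at least half the leaves, so the optimal vanilla cost is at least $\Omega/2$. The quotient of these costs is at most $2+\rho^p/3<\rho^p$. We therefore have a $\rho$-hint, whether or not $\psi$ is satisfiable.

*Completeness.* Suppose $\psi$ is satisfiable, and take the vertex covers given by Lemma 9. Open the root and, in every copy, all hubs $(x,i)$ with $x$ in the cover of $H_1$. Also open all bridges of each $Y_v$ with $v$ in the cover of $H_2$. The number of centers is at most $1+\alpha n_1n_2B+\alpha\beta n_2N$, and hence at most $k$.

In each test $(h,b)$, pick $v\in h$ from the cover and send the two terminals in $Y_v$ to their bridge. Send all other terminals to adjacent open hubs, and the leaves to the root. Lemma 10(1) supplies the distributions of the judges. The solution is fair and has cost at most $2\Omega$.

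*Soundness.* Suppose $\psi$ is unsatisfiable, and take a fair solution with at most $Mk$ centers. A center at a terminal counts as a center at its site. At least half of the copies $Y_v$ contain at most $n_1B/8$ centers. By Claim 11, there are at least $\beta Nn_2/2$ pairs $(v,b)$ with $b$ unserved in $Y_v$. Hence at least $\beta N/4$ bridges are unserved in at least $\beta n_2/4$ copies each.

Call a test $(h,b)$ *failed* if $b$ is unserved in $Y_v$ for all $v\in h$. By Lemma 9, the number of failed tests is at least
$$\frac{\beta N}{4}\cdot\frac{n_2}{\Delta_2}\ \ge\ \frac{\beta T}{8\Delta_2^2}.$$

For a terminal $a$, let $A_a$ be the set of centers at distance less than $R$ from $a$. Within a failed test these sets are disjoint. Put $\eta=\min_{2\le\ell\le2\Delta_2}\eta_\ell$. By Lemma 10(2), some terminal of each failed test sends mass at least $\eta$ to distance at least $R$. Therefore
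$$\mathrm{cost}\ \ge\ \frac{\eta\beta}{8\Delta_2^2}R^p\,\Omega\ \ge\ \frac{\eta\beta}{128\Delta_2^2}(\rho+2)^p\cdot2\Omega.$$

Take $\kappa=\eta\beta/(256\Delta_2^2)$, which depends only on $f$ and $M$. Both this gap and the bound on the hint have room for the error in Lemma 5. An algorithm as in the theorem would therefore decide $\psi$. ∎

**Remark 1.** Fair $k$-center has a $3$-approximation by the argument of [4]. Each optimal center belongs to $V$, so it lies within twice the optimal radius of the vanilla centers. Thus $p=\infty$ is easier than every sufficiently large finite $p$.

## 4 Individually Fair $k$-Median and $k$-Means

The constant $\kappa$ is tiny, so Theorem 7 is informative only for large $p$. A second reduction gives explicit bounds for all $p$. The proofs of its lemmas and claim are in Appendix C.

**Theorem 12.** *Let $D_f=D_{\rm TV}$, $p\ge1$ and $\varepsilon_0>0$. Even given a $(1+\varepsilon_0)$-hint, it is NP-hard to approximate the standard variant within*
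$$\Big(2^p+\frac{3^p-2^p}{e}\Big)^{1/p}-\varepsilon_0,$$
*and the supplier variant within $3-\varepsilon_0$.*

Write $\mathrm{ov}(j,j')=\sum_c\min\{\mu_j(c),\mu_{j'}(c)\}=1-D_{\rm TV}(\mu_j\|\mu_{j'})$. A fairness constraint is a fixed lower bound on one such overlap. We first show that these bounds can be made conditional.

Consider variables with finite domains. An *implication* has the form "$X=a\Rightarrow X'=a'$" with $X\ne X'$. A *link* has the form "$X=a\Rightarrow j$ and $j'$ share a center", where $j$ and $j'$ have positive weight.

**Lemma 13.** *Take a weighted instance without fairness constraints, and a system of implications and links. Suppose the domain sizes and the number of occurrences of each variable are bounded by a constant. Fix $\tau>0$ and a polynomially bounded $Q$.*

*In polynomial time one can add total variation constraints and new points, called anchors and helpers, whose distance to every other point is at least the original diameter, so that the following hold.*

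1. *Suppose some values of the variables and a deterministic clustering satisfy the system. Then, once the anchors are also opened, the clustering extends to a fair solution of the same cost.*
2. *Every fair solution of cost at most $Q$ opens all anchors. It also yields a distribution $y_X$ on the domain of each variable $X$, with $y_{X'}(a')\ge y_X(a)-\tau$ for each implication and $\mathrm{ov}(j,j')\ge y_X(a)-\tau$ for each link.*

The metric comes from random partitions.

**Lemma 14.** *Let $m\ge2$, $q$ and $D$ be positive integers, let $\varepsilon>0$, and put $K=\lceil2m^2/\varepsilon^2\rceil$. For some $B$, there are $q$ partitions of a set of $mB$ elements into blocks of size $m$ with these properties.*

1. *In the element–block incidence graph, at most $\varepsilon B$ blocks lie on cycles of length at most $2D$. We call the other blocks clean.*
2. *For every set $T$ of elements, all but at most $K$ of the partitions have at least $\big((1-\frac{|T|}{mB})^m-2\varepsilon\big)B$ blocks disjoint from $T$.*

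**The instance.** Fix a small $\varepsilon>0$. Let $m=\lceil1/\varepsilon\rceil$, let $K$ be as above, and take a Label Cover instance from Theorem 6 with $\delta=\varepsilon^3/K$. Put $q=|\Sigma|$ and $D=3q$, and take partitions $(P_a)_{a\in\Sigma}$ from Lemma 14.

For each $u\in U$, make a copy of the incidence graph with unit edges. Elements have weight $1$ and blocks have weight $0$. Truncate all distances at $D$. Let $\Omega=mB|U|$ be the number of elements.

The variables are the vertices of $U\cup W$, with domains $\Sigma$ and $\Gamma$. For every edge $uw$ and every $a\in\Sigma$, include the implication $u=a\Rightarrow w=\pi_{uw}(a)$. For any two elements in one block of $P_a$ in copy $u$, include a link with premise $u=a$.

Apply Lemma 13 with $\tau=\min\{\delta,\varepsilon/q\}$ and $Q=3^p\Omega$. Let $k$ be $B|U|$ plus the number of anchors. In the supplier variant, the candidates are the blocks and the anchors.

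**Claim 15.** *In a fair solution of cost at most $Q$, the elements of copy $u$ have total cost at least*
$$(m-1)\sum_{a\in\Sigma}\ \sum_{S\in P_a\text{ clean}}(y_u(a)-\tau)\,\min\{d(S,\mathcal C)+1,\,3\}^p.$$

**Proof of Theorem 12.** *The hint.* Open the anchors and, in every copy, the blocks of one fixed partition. The vanilla cost is $\Omega$. Any vanilla solution leaves at least $\Omega-B|U|$ elements and anchors unopened. Each of these has weight $1$ (see Appendix C) and pays at least $1$. So this is an $\frac m{m-1}$-hint.

*Completeness.* If $\sigma$ satisfies all edges, cluster copy $u$ according to $P_{\sigma(u)}$, with the blocks as centers. Lemma 13(1) gives a fair solution of cost $\Omega$.

*Soundness.* Suppose no labeling satisfies more than a $\delta$ fraction of the edges. It suffices to consider a fair solution of cost at most $Q$.

Let $y_u^*=\max_a y_u(a)$. Give each $u$ a maximizing label, and give each $w$ a random label drawn from $y_w$. An edge $uw$ is then satisfied with probability at least $y_u^*-\tau$. By regularity, the average of $y_u^*$ is at most $2\delta$.

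Let copy $u$ contain $s_uB$ centers. All anchors are open, so the average of $s_u$ is at most $1$. Call $u$ *good* if $y_u^*\le\varepsilon^2/K$ and $s_u\le1/\varepsilon$. By Markov's inequality, all but a $3\varepsilon$ fraction of $U$ is good.

Fix a good $u$, and let $T$ be the set of its elements that are centers. Every block $S$ of this copy satisfies
$$\min\{d(S,\mathcal C)+1,3\}^p\ \ge\ 2^p+(3^p-2^p)\,\mathbf 1[S\cap T=\emptyset]-3^p\,\mathbf 1[S\in\mathcal C].$$

Draw $a$ from $y_u$ and then $S$ uniformly from $P_a$. Put $g(s)=\max\{1-s/m,0\}^m$. Then:

- $S$ is not clean with probability at most $\varepsilon$;
- $S$ is open with probability at most $y_u^*s_u\le\varepsilon$;
- $S$ avoids $T$ with probability at least $g(s_u)-2\varepsilon-Ky_u^*\ge g(s_u)-3\varepsilon$.

Since $q\tau\le\varepsilon$, Claim 15 shows that copy $u$ costs at least
$$(m-1)B\,\big(2^p+(3^p-2^p)g(s_u)-6\varepsilon3^p\big).$$

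The function $g$ is convex and nonincreasing, so the average of $g(s_u)$ over $U$ is at least $g(1)$. Summing over the good $u$ gives
$$\mathrm{cost}\ \ge\ (1-1/m)\,\Omega\,\big(2^p+(3^p-2^p)(1-1/m)^m-9\varepsilon3^p\big).$$
In the supplier variant $T=\emptyset$, so $(1-1/m)^m$ can be replaced by $1$. Taking $\varepsilon$ small enough and applying Lemma 5 proves both bounds. ∎

**Remark 2.** Theorems 7 and 12 also apply to the combined group and individual fairness problem of [1]. Take $V$ as the only protected group, with both proportion bounds equal to $1$.

## 5 Conclusion

Unless P = NP, no guarantee of the form $\rho+c$ with $c<2$ holds for all $p$, however the centers are chosen. Under total variation, fairness also makes $k$-median and $k$-means harder to approximate than their vanilla versions.

We have not determined the exact thresholds at $p=1$ and $p=2$. For the standard variant with exactly $k$ centers and large $p$, a gap between $4$ and $5$ remains. Our reductions also use the freedom to choose $\mathcal F$, and leave open the special case $\mathcal F=d$.

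## A Missing Details from Section 2

**Proof of Proposition 4.** Move the mass at each optimal fair center $c^*$ to its nearest center $c$ in the given set $\mathcal C$. Data processing preserves fairness. For every $j$,
$$d(j,c)\le d(j,c^*)+d(c^*,\mathcal C)\le2d(j,c^*)+d(j,\mathcal C).$$
Minkowski's inequality gives $\mathcal L_p\le2\,\mathrm{OPT}_{k,p,f,\mathcal F}+\rho\,\mathrm{OPT}_{k,p}$. ∎

**Proof of Lemma 5.** Let the instance have $n$ points, total weight $\Omega$ and diameter $\Lambda$. Let $J$ be a large integer, and make the following changes.

- Replace each point $j$ by $\max\{1,J\omega_j\}$ copies. Copies of candidates are candidates.
- Add $1/J$ to every distance between distinct points.
- Set $\mathcal F=0$ between copies of the same point. Other pairs inherit their values, with $\infty$ replaced by a polynomially bounded integer that is at least $\max\{f(0),f(nJ)\}$.
- Scale costs by $1/J$.

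In a fair solution of the new instance, all copies of a point have the same distribution. Merging the copies of each center gives a fair solution of the old instance at no greater cost.

Conversely, given an old fair solution, open one copy of each center. Mix every $\mu_j$ with the uniform distribution on $\mathcal C$, giving the latter weight $1/J$. No divergence increases. All likelihood ratios are now at most $nJ$, so the constraints that replaced $\infty$ hold by convexity of $f$. The scaled objective is at most
$$\big(\mathrm{cost}+(\Omega+n)\Lambda^p/J\big)^{1/p}+(\Omega+n)^{1/p}/J.$$
A polynomially large $J$ makes the error at most $\varepsilon$. Vanilla solutions are handled in the same way, without mixing. ∎

## B Missing Details from Section 3

### B.1 Proof of Lemma 9

Let $s=\lceil1/\alpha\rceil$, and apply Theorem 6 with $\delta<\gamma/(4s\ln(4/\gamma))$. The vertex set is $U\times[s]^\Sigma$. For a set $I$ of vertices, define
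$$L_u(I)=\{a\in\Sigma:\ x_a\ne1\text{ for all }(u,x)\in I\}.$$
For each $w\in W$, with neighborhood $N(w)$, declare a nonempty set $I\subseteq N(w)\times[s]^\Sigma$ to be an edge if $\bigcap_{u\in N(w)}\pi_{uw}(L_u(I))=\emptyset$. Edge sizes and degrees are at most a constant $\Delta_0$.

Suppose $\sigma$ satisfies the Label Cover instance. The set $\{(u,x):x_{\sigma(u)}=1\}$ has density $1/s\le\alpha$. If $I$ avoids this set, then $\sigma(u)\in L_u(I)$ for all $u$, so the intersection above contains $\sigma(w)$. The set is therefore a vertex cover.

Now let $\psi$ be unsatisfiable, and suppose that a set $I$ of density at least $\gamma/2$ contains no edge. For at least a $\gamma/4$ fraction of the vertices $u$, the density of $I$ in $\{u\}\times[s]^\Sigma$ is at least $\gamma/4$. For these $u$ we have $(1-1/s)^{|L_u(I)|}\ge\gamma/4$, so $|L_u(I)|\le s\ln(4/\gamma)$.

Let $w$ be adjacent to such a $u$. The part of $I$ above $N(w)$ is nonempty and is not an edge, so we can label $w$ from the intersection. Label each such $u$ uniformly at random from $L_u(I)$. The expected fraction of satisfied edges is at least $\gamma/(4s\ln(4/\gamma))>\delta$, a contradiction.

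Thus every set of density at least $\gamma/2$ contains an edge. Starting from a set of density at least $\gamma$, repeatedly find an edge and delete its vertices. This finds at least $\gamma n/(2\Delta_0)$ edges. Take $\Delta=\lceil2\Delta_0/\gamma\rceil$. ∎

### B.2 Proof of Lemma 10

If $\mu$ is the point mass at $c$ and $\nu(c)=s>0$, then
$$D_f(\mu\|\nu)=\phi(s):=f(0)+\frac{f(1/s)-f(0)}{1/s}.$$
The quotient is the slope of a chord of $f$, so $\phi$ is nonincreasing on $(0,1]$. Two equal values would make $f$ affine on an interval $[0,x]$ with $x>1$, contrary to strict convexity at $1$. So $\phi$ is strictly decreasing, and we can choose a rational $\theta_\ell$ with
$$\phi(1/(\ell-1))<\theta_\ell<\phi(1/\ell).$$

For part 1, let $\nu$ be uniform on the at most $\ell-1$ points in use.

For part 2, use continuity of $f$ to choose $\eta=\eta_\ell<1/2$ with
$$D_f\big((1-\eta,\eta)\,\big\|\,(1/\ell,1-1/\ell)\big)>\theta_\ell.$$
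Given $\nu$, some $a$ has $s:=\nu(A_a)\le1/\ell$, while $x:=\mu_a(A_a)\ge1-\eta$. The affine map sending $s$ to $1/\ell$ and $x$ to $1-\eta$ has slope in $(0,1]$ and maps $[0,1]$ into itself. It is therefore induced by a Markov kernel on two points. Apply the indicator of $A_a$, followed by this kernel. Data processing gives $D_f(\mu_a\|\nu)>\theta_\ell$. ∎

### B.3 Proof of Claim 11

Write $\Delta=\Delta_1$. Call a site *exposed* if neither it nor any of its neighbors is a center.

*Many bridges have two exposed ends.* A center $(a,z)$ *touches* $i\in V(G)$ if $z=i$ or if $z$ is an edge containing $i$. There are at most $n_1B/4$ touches in all. So at least $B/2$ vertices $i$ are touched at most $n_1/2$ times.

Fix such an $i$. For each center $(a,z)$ touching it, mark one vertex of $H_1$: the vertex $a$ if the center is a hub, and any vertex of the edge $a$ otherwise. At least $n_1/2$ vertices are unmarked. By Lemma 9 they contain at least $n_1/\Delta$ edges $e$, and each of the corresponding sites $(e,i)$ is exposed.

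Let $u_e$ be the number of $i$ for which $(e,i)$ is exposed. Then $\sum_eu_e\ge n_1B/(2\Delta)$, and the average of $u_e$ is at least $B/(2\Delta^2)$. By Turán's theorem, any $u$ vertices of $G$ span at least $\frac u2\big(\frac{26\Delta^7u}{B}-1\big)$ edges. By convexity, the number of bridges with two exposed ends is at least
$$\frac{n_1B}{4\Delta}(13\Delta^5-1)\ \ge\ 3\Delta^4n_1B.$$

*Each center serves few of them.* Let $d_H$ be hop distance in the incidence graph of $H_1$, and let $d_G$ be hop distance in the vertex–edge incidence graph of $G$. Every edge of $Y$ changes only one coordinate. Hence the distance in $Y$ from $(a,z)$ to $(e,i)$ is at least $r\,d_H(a,e)+d_G(z,i)$.

Let the bridge $(e,g)$, with $g=\{i,i'\}$, have two exposed ends. A center $(a,z)$ with $z\ne g$ cannot serve it, as the following cases show. We use $r\le1$ and the symmetry between $i$ and $i'$.

- **$z=i$.** Exposure gives $d_H(a,e)\ge2$. If the center is a hub, parity gives $d_H(a,e)\ge3$. In either variant, the distance to $(e,i')$ is at least $\lambda r+2=R$.
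- **$z$ is a vertex outside $g$.** As $G$ has no triangle, $d_G(z,i)\ge4$ or $d_G(z,i')\ge4$. In the standard variant, $4\ge R$. In the supplier variant the center is a hub, so one end is at distance at least $4+r\ge R$.
- **$z$ is an edge meeting $g$ only in $i$.** Exposure gives $a\ne e$. The distance to $(e,i')$ is then at least $2r+3\ge R$.
- **$z$ is an edge disjoint from $g$.** As $G$ has no cycle of length $3$ or $4$, one end is at distance at least $5\ge R$.

If $z=g$, serving requires $1+r\,d_H(a,e)<2+3r$. Since $r\ge1/3$ and $d_H(a,e)$ is even, this forces $d_H(a,e)\le4$. So one center serves at most $1+\Delta^2+\Delta^4\le3\Delta^4$ bridges with two exposed ends.

At least $3\Delta^4(n_1B-n_1B/8)\ge n_1B\ge\beta N$ bridges therefore remain unserved. ∎

### B.4 Proof of Corollary 8

The lower bounds are Theorem 7 with $\rho=\lambda$.

For the upper bound in part 1, Theorem 1.1 of [5] gives a randomized polynomial-time vanilla algorithm with $\rho^p=(3^p+1)/2+\varepsilon$, for fixed $p\ge1$ and small fixed $\varepsilon>0$. Thus $\rho=3-\Omega(1/p)$, and Proposition 4 applies.

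For part 2 we use the filtering of Lin and Vitter [13]. Solve the natural vanilla LP, and let $C_j$ be the fractional cost of $j$. By Markov's inequality, the ball of radius $r_j=((1+1/\varepsilon)C_j)^{1/p}$ about $j$ has opening mass at least $1/(1+\varepsilon)$. Scan the points by increasing $r_j$, and open $j$ if its ball is disjoint from the balls of all points opened earlier.

At most $(1+\varepsilon)k$ points are opened, and each $j$ is within $2r_j$ of one of them. Proposition 4 gives the ratio $2+2(1+1/\varepsilon)^{1/p}=4+O(1/p)$. ∎

## C Missing Details from Section 4

### C.1 Proof of Lemma 13

We choose a large constant integer $L$, put $t=1/L$, and then choose a small constant $\eta$. Anchors have weight $1$ and helpers have weight $0$. Each new point is at distance $\Lambda$ from all others, where $\Lambda$ is polynomially bounded and exceeds $1$, $Q/\eta$ and the original diameter. We impose $\mathrm{ov}(j,j')\ge s$ by setting $\mathcal F(j,j')=1-s$. All unspecified values of $\mathcal F$ are $1$.

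**Registers.** Let $A_1,\dots,A_s$ be disjoint sets of anchors, called *slots*, with $s\le L$ and $|A_i|\le L$. A *register* with these slots is a helper $\xi$ with a fresh anchor $z$ and further helpers $\nu_1,\dots,\nu_s$, subject to
$$\mathrm{ov}(\xi,z)\ge1-st,\qquad\mathrm{ov}(\xi,\nu_i)\ge t,\qquad\mathrm{ov}(\nu_i,o)\ge1/|A_i|\quad(o\in A_i).$$

**Construction.** For each link with premise $X=a$, add fresh Boolean variables $Z_1,\dots,Z_{2L}$. Add the implications $X=a\Rightarrow Z_1=1$ and $Z_i=1\Rightarrow Z_{i+1}=1$ for $i<2L$.

Create a *value anchor* $o_{X,a}$ for each variable $X$, old or new, and each of its values $a$. These anchors are distinct, except that all $o_{Z_{2i},0}$ equal one anchor $o^*$. The two variables of an implication therefore have disjoint sets of value anchors. Create two more anchors $g_I,g'_I$ for each implication $I$.

Now add the following objects.

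- **For each variable $X$,** a register $\xi_X$. One slot consists of the value anchors of $X$. There is also a slot $\{g_I\}$ for each $I$ with $X$ in its premise, and a slot $\{g'_I\}$ for each $I$ with $X$ in its conclusion.
- **For each implication $I=(X=a\Rightarrow X'=a')$,** a register $\zeta_I$. Its slots are $\{o_{X,b}\}$ for each $b\ne a$, together with $\{o_{X',a'}\}$ and $\{g_I,g'_I\}$. Require $\mathrm{ov}(\zeta_I,\xi_X)\ge t$ and $\mathrm{ov}(\zeta_I,\xi_{X'})\ge t$.
- **For each link between $j$ and $j'$,** helpers $v_1,\dots,v_L$. With $v_0=j$ and $v_{L+1}=j'$, require $\mathrm{ov}(v_i,v_{i+1})\ge1-t$ for $0\le i\le L$, and $\mathrm{ov}(v_i,\xi_{Z_{2i}})\ge t$ for $1\le i\le L$.

The number and sizes of the slots of each register are bounded independently of $L$. Choose $L$ larger than these bounds and than $2/\tau$.

**Part 1.** Assign each anchor to itself, and make each $\nu_i$ uniform on its slot. Since $t\le1/|A_i|$, a register may then use any distribution with mass $t$ on each slot and the remainder on its fresh anchor.

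Set the variables $Z_i$ of a link to $1$ if its premise holds, and to $0$ otherwise. Let each $\xi_X$ put the mass of its value slot on the anchor of the value of $X$. Let $\zeta_I$ put the mass of its last slot on $g_I$ if the premise of $I$ holds, and on $g'_I$ otherwise. In both cases $\zeta_I$ shares mass $t$ with each of $\xi_X$ and $\xi_{X'}$.

Consider a link whose points use the centers $c$ and $c'$, and write $[c]$ for the point mass at $c$. If the premise holds, then $c=c'$, and we set
$$\mu_{v_i}=(1-t)[c]+t\,[o_{Z_{2i},1}].$$
Otherwise we set
$$\mu_{v_i}=(1-it)[c]+(i-1)t\,[c']+t\,[o^*].$$
Consecutive distributions differ by at most $t$ in total variation, and $v_i$ shares mass $t$ with $\xi_{Z_{2i}}$. No cost is added.

**Part 2.** Take a fair solution of cost at most $Q$. Every anchor $o$ has $\mu_o(o)\ge1-\eta$, and so is open. Every original point of positive weight puts mass at most $\eta$ on anchors. Below, $\lesssim$ and $\gtrsim$ denote inequalities up to an additive $O(\eta)$, with a constant depending only on $L$.

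In a register, $\mu_{\nu_i}(o)\ge1/|A_i|-\eta$ for each $o\in A_i$. So $\nu_i$ has mass at most $L\eta$ outside $A_i$, which gives $\mu_\xi(A_i)\ge t-L\eta$. Also $\mu_\xi(z)\ge1-st-\eta$. These lower bounds sum to $1-O(\eta)$. Up to $O(\eta)$, then, $\xi$ has mass exactly $t$ on each slot, and no mass outside its slots and $z$.

Let $y_X$ be the distribution of $\xi_X$ conditioned on its value slot. For an implication $I$, the two overlap constraints give
$$t\lesssim t(1-y_X(a))+\mu_{\zeta_I}(g_I),\qquad t\lesssim t\,y_{X'}(a')+\mu_{\zeta_I}(g'_I).$$
Adding them, and using $\mu_{\zeta_I}(\{g_I,g'_I\})\lesssim t$, yields $y_{X'}(a')\gtrsim y_X(a)$.

Now take a link with premise $X=a$. Its chain of implications gives $y_{Z_{2i}}(1)\gtrsim y_X(a)$. Let $O_i$ consist of the fresh anchor and the slot anchors of $\xi_{Z_{2i}}$, with $o^*$ removed. The sets $O_1,\dots,O_L$ are disjoint. The constraint between $v_i$ and $\xi_{Z_{2i}}$ gives
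$$t\lesssim\mu_{v_i}(O_i)+t\,y_{Z_{2i}}(0),\qquad\text{so}\qquad\mu_{v_i}(O_i)\gtrsim t\,y_X(a).$$

For a center $c$, let $\mathrm{inc}(c)=\sum_{i=0}^L(\mu_{v_{i+1}}(c)-\mu_{v_i}(c))^+$. The constraints along the path give $\sum_c\mathrm{inc}(c)\le(L+1)t=1+t$.

On the other hand, $\mathrm{inc}(c)\ge(\mu_{v_i}(c)-\mu_j(c))^+$ for every $i$. So each $O_i$ contributes $\gtrsim t\,y_X(a)$ to the sum. Taking $i=L+1$, the centers that are not anchors contribute $\gtrsim1-\mathrm{ov}(j,j')$. Hence
$$y_X(a)+1-\mathrm{ov}(j,j')\lesssim1+t.$$
Since $t<\tau/2$, a sufficiently small $\eta$ gives both inequalities of the lemma. ∎

### C.2 Proof of Lemma 14

Let $n=mB$, choose the partitions independently and uniformly, and let $B\to\infty$.

A cycle of length $2\ell$ is specified by $\ell$ distinct elements and $\ell$ partition indices. Pairs of consecutive elements that carry the same index lie in different blocks of one partition, and so are disjoint. Each of the at most $(nq)^\ell$ specifications therefore occurs with probability $O(n^{-\ell})$. The expected number of cycles of length at most $2D$ is $O(1)$. By Markov's inequality, property 1 holds with probability tending to $1$.

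Fix $T$. For large $B$, the expected number of blocks of one partition that avoid $T$ is
$$B\binom{n-|T|}{m}\Big/\binom nm\ \ge\ B\big((1-|T|/n)^m-\varepsilon\big).$$
Generate the partition from a random permutation. A transposition changes this count by at most $1$. By Azuma's inequality, the count falls $\varepsilon B$ below its mean with probability at most $\exp(-\varepsilon^2B/(2m))$.

This happens in $K$ specified partitions with probability at most $\exp(-mB)$. A union bound shows that property 2 fails with probability at most $2^{mB}q^K\exp(-mB)$, which tends to $0$. ∎

### C.3 Proof of Claim 15

Consider pairs $(j,c)$, where $j$ is an element of copy $u$ and $c$ is a center. The *mass* of the pair is $\mu_j(c)$. Call the pair *far* if $d(j,c)\ge D$. A pair that is not far is *behind* a block $S\ni j$ if $d(j,c)=d(S,c)+1$.

A pair is behind at most one clean block. Otherwise two shortest paths from $j$ to $c$ would start through different clean blocks, and would form a cycle of length at most $2D$ through them.

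Fix a clean block $S$ and a center $c$. If $j\in S$ and $(j,c)$ is neither far nor behind $S$, bipartiteness gives $d(j,c)=d(S,c)-1$. At most one element of $S$ has this property, since two would put $S$ on a cycle of length at most $2D$. Call this element $j_0$, choosing it arbitrarily in $S$ if there is none.

In the sum below, bound each minimum involving $j_0$ by its other term, and every other minimum by the average of its two terms. This gives
$$\sum_{\{j,j'\}\subseteq S}\min\{\mu_j(c),\mu_{j'}(c)\}\ \le\ \frac m2\sum_{j\in S\setminus\{j_0\}}\mu_j(c).$$
Let $S\in P_a$, and sum over $c$. By Lemma 13(2), the left side sums to at least $\binom m2(y_u(a)-\tau)$. Hence the pairs $(j,c)$ with $j\in S$ that are far or behind $S$ have total mass at least $(m-1)(y_u(a)-\tau)$.

Charge to each clean block $S$ the whole cost of the pairs behind it, and a $1/q$ share of the cost of the far pairs $(j,c)$ with $j\in S$. Each element lies in $q$ blocks, so the charges sum to at most the cost of the copy.

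A unit of mass behind $S$ contributes at least $(d(S,\mathcal C)+1)^p$. A unit of far mass contributes at least $D^p/q\ge3^p$. Summing over the clean blocks proves the claim. ∎
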